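\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\up}{^{\uparrow}}

\title{Divergences between quantized distributions and between density matrices, and their universal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnici determined the distribution $U$ that maximizes the Kullback--Leibler divergence from a given distribution $P$ when all probabilities are positive multiples of $1/M$. This paper shows that $U$ maximizes every divergence that obeys data processing, even when the competitors are all the density matrices with eigenvalues at least $1/M$. The result comes from a general principle. Any two density matrices can be prepared by one channel from their oppositely ordered spectra, and one measurement turns them into their equally ordered spectra. This gives the exact maximum and minimum of every divergence between two unitary orbits, which were known for particular families only. For positive definite matrices, the equality cases are determined for all strict divergences, including every monotone extension of the Kullback--Leibler and R\'enyi divergences of finite positive order. Sharp estimates of the loss away from $U$ are given, together with a normalized version of each divergence.
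\end{abstract}

\section{Introduction}
The Kullback--Leibler (KL) divergence is unbounded, so its value is hard to interpret unless the compared distributions are restricted. Bonnici \cite{bonnici} considered distributions on $n$ cells whose probabilities are positive multiples of a quantum $1/M$. His main result is that $KL(P\|Q)$ is largest when $Q$ has a single quantum in each cell, except for a least probable cell of $P$, which receives the rest. The argument is specific to the logarithm. It says nothing about the other measures considered in that paper, or about the loss incurred by a different $Q$.

Upper bounds in terms of a few parameters, such as the total variation distance and the smallest probability, are known as reverse Pinsker inequalities \cite{sasonverdu,binette}. They have counterparts for density matrices \cite{ae}, and further bounds come from majorization \cite{sason}. For matrices, the finest question of this kind asks for the extreme values of a divergence when both spectra are given. It has been answered one family at a time. Trace distance, fidelity and the Umegaki relative entropy are treated in \cite{markham,zhangfei}, and several matrix distances in \cite{bhatiacongedo}. The closest work is that of Nguyen, Nguyen and Le \cite{nnl}, who find the extrema and the extremizers of the maximal $f$-divergences with operator convex $f$. Their paper also reviews the results of Vu et al.\ on operator means, and those of Li and Yan on the Hirche--Tomamichel $f$-divergences.
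\\

Here the question is settled for all divergences at once, by comparing the pairs of matrices themselves. If $\rho$ and $\sigma$ have spectra $p$ and $q$, then there are channels
\begin{equation}\label{eq:main}
(p\dn,q\up)\ \longrightarrow\ (\rho,\sigma)\ \longrightarrow\ (p\dn,q\dn),
\end{equation}
where the vertical arrows denote decreasing and increasing order (Theorems \ref{thm:upper} and \ref{thm:lower}). The first channel extends Bonnici's maximum to every divergence and to noncommuting matrices, with no need for a common quantum (Theorem \ref{thm:floor}). The second says that a single measurement has the eigenvalues of both matrices as its outcome probabilities.

The proofs start from two known constructions, the reverse test of Matsumoto \cite{matsumoto} and the measurement of Fuchs and Caves \cite{fuchscaves}. The contribution is to compare each of them with the ordered spectra in the sense of Blackwell. To the best of my knowledge, neither half of \eqref{eq:main} has appeared before for general matrices. Section \ref{sec:relation} explains in what sense \eqref{eq:main} is stronger than the earlier inequalities.

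\section{Quantized distributions, states and divergences}
A \emph{distribution} is a probability vector, and it is \emph{positive} if it has no zero entry. A \emph{state} is a positive semidefinite complex matrix of trace one. Distributions are identified with diagonal states. The eigenvalues of a Hermitian matrix $A$, in decreasing order, form the vector $\lambda(A)$. Monotonicity of sequences is meant in the weak sense, logarithms are natural, and $n\ge2$.

\begin{definition}[Quantized distribution]
For an integer $M>n$, $\mathbb{Q}_{M,n}$ is the set of distributions on $n$ cells whose entries are positive multiples of $1/M$.
\end{definition}

These are the ``quantum distributions'' of \cite{bonnici}, renamed to avoid confusion with states. Each of them satisfies $Q\ge I/M$.

\begin{definition}[Majorization]
For distributions on $n$ cells, $x\prec p$ means that, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $p$. Equivalently, the sum of the $k$ smallest entries of $x$ is at least that of $p$.
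\end{definition}

\begin{definition}[Blackwell order]
One writes $(\rho,\sigma)\succeq(\rho',\sigma')$ if some channel, that is, some completely positive trace-preserving map, sends $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$.
\end{definition}

\begin{remark}
The relation is transitive. Between pairs of distributions, the channel can be taken to be a stochastic matrix. For distributions $x,y$, the relation $(x,y)\succeq(\rho,\sigma)$ means that $\rho=\sum_ix_i\tau_i$ and $\sigma=\sum_iy_i\tau_i$ for some states $\tau_i$. The relation $(\rho,\sigma)\succeq(x,y)$ means that $x_i=\Tr F_i\rho$ and $y_i=\Tr F_i\sigma$ for some \emph{measurement}, that is, for some $F_i\ge0$ with $\sum_iF_i=I$.
\end{remark}

For distributions the order is described by a classical theorem. Put
\[
E_\gamma(x,y)=\sum_i(x_i-\gamma y_i)_+=\max_S\sum_{i\in S}(x_i-\gamma y_i)=\sum_i\max(x_i,\gamma y_i)-\gamma .
\]

\begin{proposition}[Blackwell \cite{blackwell}; see also \cite{renes}]\label{prop:blackwell}
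For distributions, $(x,y)\succeq(x',y')$ if and only if $E_\gamma(x,y)\ge E_\gamma(x',y')$ for all $\gamma>0$.
\end{proposition}

\begin{definition}[Divergence]
A \emph{divergence} is an extended real function $D$, defined on pairs of states in every finite dimension, such that $(\rho,\sigma)\succeq(\rho',\sigma')$ implies $D(\rho\|\sigma)\ge D(\rho'\|\sigma')$. It is \emph{strict} if, for positive distributions, the conditions $(x,y)\succeq(x',y')$ and $D(x\|y)=D(x'\|y')$ imply $(x',y')\succeq(x,y)$.
\end{definition}

No convexity, continuity or additivity is required. Every divergence is invariant under a simultaneous unitary change of basis. A monotone function defined only on distributions is also covered, because its supremum over measurements extends it to a divergence (cf.\ \cite{gourtomamichel}). Strictness depends only on the values of $D$ on distributions.

For a convex $f$ on $(0,\infty)$, let $D_f(x\|y)=\sum_iy_if(x_i/y_i)$, with the usual limits at zero entries. The next two facts are standard. Their proofs are included because the equality cases will be needed.

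\begin{proposition}\label{prop:strict}
If $f$ is strictly convex, a divergence that agrees on distributions with a strictly increasing function of $D_f$ is strict.
\end{proposition}
\begin{proof}
Let the stochastic matrix $K$ send $(x,y)$ to $(x',y')$, all four being positive. The matrix $L_{ij}=K_{ji}y_i/y'_j$ is stochastic, $Ly'=y$, and
\begin{equation}\label{eq:average}
x'_j/y'_j=\sum_iL_{ij}\,x_i/y_i .
\end{equation}
Jensen's inequality gives $D_f(x'\|y')\le D_f(x\|y)$. Equality forces $x_i/y_i=x'_j/y'_j$ whenever $K_{ji}>0$, and then $Lx'=x$.
\end{proof}

Thus all divergences that extend the KL, Jensen--Shannon or Hellinger divergence, or a R\'enyi divergence of order in $(0,\infty)$, are strict.

\begin{proposition}[Trace inequality of von Neumann and Fan]\label{prop:fan}
For $A,B\ge0$, $\Tr AB\le\sum_i\lambda_i(A)\lambda_i(B)$. If equality holds, then $A=\diag\lambda(A)$ and $B=\diag\lambda(B)$ in a common orthonormal basis.
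\end{proposition}
\begin{proof}
Write $A=\sum_kc_k\Pi_k$, where $\Pi_k$ projects on the first $k$ eigenvectors, $c_k=\lambda_k(A)-\lambda_{k+1}(A)\ge0$ and $\lambda_{n+1}=0$. Write $B=\sum_lc'_l\Pi'_l$ in the same way. Then $\Tr\Pi_k\Pi'_l\le\min(k,l)$, with equality only if one range contains the other, and $\sum_{k,l}c_kc'_l\min(k,l)=\sum_i\lambda_i(A)\lambda_i(B)$. In case of equality, the projections with nonzero coefficients form a chain. Any orthonormal basis adapted to this chain has the stated property.
\end{proof}

\section{Upper-bound of every divergence}\label{sec:upper}
Two distributions should be easiest to tell apart when both are as concentrated as possible and the large entries of one face the small entries of the other. For distributions, which are treated first as a special case, this follows quickly from Blackwell's theorem. For states there is no common set of cells, and one has to be constructed.

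\begin{proposition}\label{prop:special}
If $x\prec p$ and $y\prec q$, then $(p\dn,q\up)\succeq(x,y)$.
\end{proposition}
\begin{proof}
For a set $S$ of $k$ cells,
\[
\sum_{i\in S}(x_i-\gamma y_i)\le\sum_{i\le k}(p\dn_i-\gamma q\up_i)\le E_\gamma(p\dn,q\up).
\]
Take the maximum over $S$ and apply Proposition \ref{prop:blackwell}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p,q$ be distributions on $n$ cells, and let $\rho,\sigma$ be states on $\mathbb{C}^n$ with $\lambda(\rho)\prec p$ and $\lambda(\sigma)\prec q$. Then $(p\dn,q\up)\succeq(\rho,\sigma)$. Hence every divergence satisfies
\begin{equation}\label{eq:upper}
D(\rho\|\sigma)\le D(p\dn\|q\up).
\end{equation}
If $p,q$ are positive and $D$ is strict, equality holds if and only if $\rho=\diag p\dn$ and $\sigma=\diag q\up$ in a common orthonormal basis.
\end{theorem}
\begin{proof}
Suppose first that $\sigma>0$. Following \cite{matsumoto} (see also \cite{dekeijzer}), write $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_jr_jz_jz_j^*$ with $z_1,\dots,z_n$ orthonormal, and put
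\[
y_j=z_j^*\sigma z_j,\qquad x_j=r_jy_j,\qquad v_j=\sigma^{1/2}z_j/\sqrt{y_j}.
\]
The $v_j$ are linearly independent unit vectors, and
\[
\rho=\sum_jx_jv_jv_j^*,\qquad \sigma=\sum_jy_jv_jv_j^* .
\]
So $x,y$ are distributions on $n$ cells and $(x,y)\succeq(\rho,\sigma)$. If also $\rho>0$, then $x,y$ are positive and
\begin{equation}\label{eq:maxf}
D_f(x\|y)=\Tr\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2}).
\end{equation}

The weights of a mixture of pure states are majorized by its spectrum \cite{nielsen}. Indeed, let $|S|=k$ and let $\Pi$ project on the span of the $v_j$ with $j\in S$. By Proposition \ref{prop:fan},
\[
\sum_{j\in S}x_j\le\Tr\Pi\rho\le\sum_{i\le k}\lambda_i(\rho).
\]
Thus $x\prec p$, and likewise $y\prec q$. The special case now gives
\begin{equation}\label{eq:chainup}
(p\dn,q\up)\succeq(x,y)\succeq(\rho,\sigma).
\end{equation}

If $\sigma$ is singular, apply this to $(1-\varepsilon)\sigma+\varepsilon I/n$, whose spectrum is still majorized by $q$. The set of pairs $(\sum_ip\dn_i\tau_i,\sum_iq\up_i\tau_i)$, with states $\tau_i$ on $\mathbb{C}^n$, is compact, so one can let $\varepsilon\to0$.

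It remains to prove that the equality condition is necessary, since it is sufficient by unitary invariance. Put $a=p\dn$, $b=q\up$, $a'=\lambda(\rho)$ and $b'=\lambda(\sigma)\up$. By majorization, $a'$ and $b'$ are positive. Equality in \eqref{eq:upper} and the chain \eqref{eq:chainup} give $D(x\|y)=D(a\|b)$. By strictness $(x,y)\succeq(a,b)$, so these two pairs have the same $f$-divergences. For $f(r)=r^2$, equation \eqref{eq:maxf} yields
\begin{equation}\label{eq:chi}
\Tr\rho^2\sigma^{-1}=\sum_ia_i^2/b_i .
\end{equation}
On the other hand,
\begin{equation}\label{eq:three}
\Tr\rho^2\sigma^{-1}\le\sum_i\frac{(a'_i)^2}{b'_i}\le\sum_i\frac{a_i^2}{b'_i}\le\sum_i\frac{a_i^2}{b_i}.
\end{equation}
The first step is Proposition \ref{prop:fan}. The differences in the second and third steps are
\begin{gather*}
\sum_i\frac{2a'_i}{b'_i}(a_i-a'_i)+\sum_i\frac{(a_i-a'_i)^2}{b'_i},\\
\sum_i\Big(\frac{a_i}{b'_i}\Big)^2(b'_i-b_i)+\sum_i\frac{a_i^2(b_i-b'_i)^2}{b_i(b'_i)^2}.
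\end{gather*}
In each line the first sum is nonnegative by summation by parts. In fact the weights decrease, while $a-a'$ and $b'-b$ have nonnegative partial sums and total zero. By \eqref{eq:chi}, all steps in \eqref{eq:three} are equalities. Hence $a'=a$ and $b'=b$, and Proposition \ref{prop:fan}, applied to $\rho^2$ and $\sigma^{-1}$, supplies the basis.
\end{proof}

The extension of Bonnici's result follows. From now on $0<\beta<1/n$, and
\[
\mu=1-(n-1)\beta,\qquad U=U_\beta=(\beta,\dots,\beta,\mu).
\]

\begin{theorem}\label{thm:floor}
Let $\rho$ be a state on $\mathbb{C}^n$ and let $P=\lambda(\rho)$. For every divergence $D$, the maximum over states $\sigma\ge\beta I$ is
\begin{equation}\label{eq:floor}
\max_{\sigma\ge\beta I}D(\rho\|\sigma)=D(P\|U).
\end{equation}
It is attained at $\sigma=\beta I+(\mu-\beta)\psi\psi^*$, for any unit vector $\psi$ with $\rho\psi=P_n\psi$. If $\rho>0$ and $D$ is strict, there are no other maximizers. If moreover $\rho\ge\alpha I$ with $0<\alpha<1/n$, then $D(P\|U)\le D(U_\alpha\dn\|U_\beta)$ for every divergence, with equality when $P=U_\alpha\dn$.
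\end{theorem}
\begin{proof}
For $k<n$, the $k$ smallest eigenvalues of $\sigma$ add up to at least $k\beta$. So $\lambda(\sigma)\prec U$, and Theorem \ref{thm:upper} applies with $p=P$ and $q=U$. The listed states are exactly those equal to $\diag U$ in an orthonormal basis where $\rho=\diag P$. For the last claim, take $p=U_\alpha$.
\end{proof}

The maximum of \cite{bonnici} is the case $D=KL$, $\beta=1/M$ and $\rho,\sigma\in\mathbb{Q}_{M,n}$. The common quantum, which is regarded there as essential, is not needed: only the lower bound on $\sigma$ matters. If both states are at least $I/M$, every divergence that extends KL obeys the sharp bound
\[
D(\rho\|\sigma)\le\frac{M-n}{M}\log(M-n+1).
\]

\subsection{Loss away from the maximizer}
A distribution $Q\ge\beta I$ has total variation distance $t=\mu-Q_n$ from $U$. At each distance there is again one best competitor for all divergences, namely
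\[
U^t=(\beta,\dots,\beta,\beta+t,\mu-t),\qquad 0\le t\le\mu-\beta .
\]

\begin{proposition}\label{prop:profile}
Let $P$ be a decreasing distribution, and let $Q\ge\beta I$ be a distribution with $Q_n=\mu-t$. Then $D(P\|Q)\le D(P\|U^t)$ for every divergence. For $\beta=1/M$, the least value of $KL(P\|U)-KL(P\|Q)$ over $Q\in\mathbb{Q}_{M,n}\setminus\{U\}$ is
\begin{equation}\label{eq:gap}
\min\Big\{P_{n-1}\log2-P_n\log\frac{M-n+1}{M-n},\ (P_{n-1}-P_n)\log(M-n+1)\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
The last cell contributes equally to $E_\gamma(P,Q)$ and $E_\gamma(P,U^t)$. Let $S$ consist of $k$ of the other cells. Then $\sum_{i\in S}P_i\le\sum_{i\le k}P_i$ and $\sum_{i\in S}Q_i\ge\sum_{i\le k}U^t_i$. The latter follows from $Q_i\ge\beta$ if $k\le n-2$, and it is an equality if $k=n-1$. Hence $E_\gamma(P,Q)\le E_\gamma(P,U^t)$, and Proposition \ref{prop:blackwell} proves the first claim. Next,
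\[
KL(P\|U)-KL(P\|U^t)=P_{n-1}\log(1+t/\beta)+P_n\log(1-t/\mu)
\]
is concave in $t$. Its minimum over $t\in\{1/M,\dots,(M-n)/M\}$ is therefore at an endpoint. For these $t$ one has $U^t\in\mathbb{Q}_{M,n}\setminus\{U\}$, which gives \eqref{eq:gap}.
\end{proof}

\begin{remark}
The value \eqref{eq:gap} is positive exactly when $P_{n-1}>P_n$. The strict inequality stated in \cite[Proposition 3.1]{bonnici} therefore needs this hypothesis.
\end{remark}

For noncommuting competitors the loss is at least linear in $t$.

\begin{proposition}\label{prop:stability}
Let $\rho=\diag P$ with $P$ decreasing and positive. Let $\sigma\ge\beta I$ be a state and let $t=\mu-\sigma_{nn}$. Suppose that the divergence $D$ agrees with $D_f$ on distributions, where $f''\ge\kappa>0$ on $(0,P_1/\beta]$. Then
\[
D(P\|U)-D(\rho\|\sigma)\ge\frac{\kappa\,(P_{n-1}^2-P_n^2)}{2\beta\mu}\,t .
\]
For extensions of KL one can take $\kappa=\beta/P_1$. For the divergence $\Tr\rho^2\sigma^{-1}-1$, with $\kappa=2$, equality is attained for every $P$ and $t$.
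\end{proposition}
\begin{proof}
Take $(x,y)$ as in \eqref{eq:chainup}, with $p=P$ and $q=U$. The function $f(r)-\kappa r^2/2$ is convex on an interval that contains all the ratios $P_i/U_i$. Jensen's inequality applied to \eqref{eq:average}, together with \eqref{eq:maxf}, gives
\[
D(P\|U)-D(\rho\|\sigma)\ge D_f(P\|U)-D_f(x\|y)\ge\frac\kappa2\Big(\sum_i\frac{P_i^2}{U_i}-\Tr\rho^2\sigma^{-1}\Big).
\]
The spectrum of $\sigma$ lies in $[\beta,\mu]$. There $1/z\le(\beta+\mu-z)/(\beta\mu)$, with equality at both ends. So the last bracket is at least
\[
\frac{\sum_iP_i^2(\sigma_{ii}-U_i)}{\beta\mu}=\frac{\sum_{i<n}(P_i^2-P_n^2)(\sigma_{ii}-\beta)}{\beta\mu}\ge\frac{(P_{n-1}^2-P_n^2)\,t}{\beta\mu}.
\]
For the quadratic divergence, all steps are equalities when $\sigma=\beta I+(\mu-\beta)\psi\psi^*$ and the unit vector $\psi$ is supported on the last two cells.
\end{proof}

The existence of a common maximizer is a special property of the constraint. Among unitarily invariant constraints, Theorem \ref{thm:upper} covers all those that have it.

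\begin{proposition}
Let $\mathcal{K}$ be a nonempty set of states on $\mathbb{C}^n$, invariant under unitary conjugation. The following are equivalent:
(i) for each $\rho$, one element of $\mathcal{K}$ maximizes $D(\rho\|\cdot)$ over $\mathcal{K}$ for all divergences $D$;
(ii) the spectrum of some element of $\mathcal{K}$ majorizes the spectra of all the others.
\end{proposition}
\begin{proof}
Theorem \ref{thm:upper} shows that (ii) implies (i). Conversely, let $q=\lambda(\sigma_0)$, where $\sigma_0$ is the common maximizer for $\rho=I/n$. For $\gamma\ge0$, the function $\Tr(\sigma-\gamma\rho)_+=\max_{0\le F\le I}\Tr F(\sigma-\gamma\rho)$ is a divergence. Taking $\gamma=nq_k$ gives, for $\sigma\in\mathcal{K}$,
\[
\sum_{i\le k}\lambda_i(\sigma)\le kq_k+\sum_i(\lambda_i(\sigma)-q_k)_+\le kq_k+\sum_i(q_i-q_k)_+=\sum_{i\le k}q_i .\qedhere
\]
\end{proof}

\section{Lower-bound of every divergence}
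Measuring in an eigenbasis of $\rho$ returns the spectrum of $\rho$, but in general not that of $\sigma$. Nevertheless, there is always a measurement that returns both.

\begin{theorem}\label{thm:lower}
Let $\rho,\sigma$ be states on $\mathbb{C}^n$, with $p=\lambda(\rho)$ and $q=\lambda(\sigma)$. There is a measurement $F_1,\dots,F_n$ such that
\begin{equation}\label{eq:povm}
\Tr F_i\rho=p_i\quad\text{and}\quad\Tr F_i\sigma=q_i\qquad\text{for all }i.
\end{equation}
Hence every divergence satisfies
\begin{equation}\label{eq:lower}
D(\rho\|\sigma)\ge D(p\dn\|q\dn).
\end{equation}
If $\rho,\sigma>0$ and $D$ is strict, equality holds if and only if $\rho=\diag p\dn$ and $\sigma=\diag q\dn$ in a common orthonormal basis.
\end{theorem}
\begin{proof}
The set of measurements with $n$ outcomes is compact and eigenvalues are continuous, so it is enough to treat $\sigma>0$. As in \cite{fuchscaves}, let
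\[
T=\sigma^{-1/2}(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}\sigma^{-1/2}=\sum_jt_jz_jz_j^*,
\]
with $t_j\ge0$ and $z_1,\dots,z_n$ orthonormal. Then $T\sigma T=\rho$. Measuring in this basis gives $(\rho,\sigma)\succeq(u,w)$, where
\[
w_j=z_j^*\sigma z_j,\qquad u_j=z_j^*\rho z_j=t_j^2w_j .
\]

The main step is to show that $(u,w)\succeq(p,q)$. It uses a truncation like the one in the proof of Lidskii's theorem by Li and Mathias \cite{limathias}. Put $G=T\sigma^{1/2}$. Since $GG^*=\rho$, the matrix $G^*G=\sigma^{1/2}T^2\sigma^{1/2}$ has spectrum $p$. For $\gamma>0$ define
\[
Z=\sigma^{1/2}\Big(\sum_j\max(t_j^2,\gamma)\,z_jz_j^*\Big)\sigma^{1/2}.
\]
Then $Z\ge G^*G$ and $Z\ge\gamma\sigma$. By the min-max principle, $\lambda_i(Z)\ge\max(p_i,\gamma q_i)$ for each $i$. Therefore
\[
\sum_j\max(u_j,\gamma w_j)=\Tr Z\ge\sum_i\max(p_i,\gamma q_i),
\]
that is, $E_\gamma(u,w)\ge E_\gamma(p,q)$. The pair $(u,w)$ does not depend on $\gamma$. So Proposition \ref{prop:blackwell} provides a stochastic matrix $K$ with $Ku=p$ and $Kw=q$, and $F_i=\sum_jK_{ij}z_jz_j^*$ satisfies \eqref{eq:povm}.

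Now let $\rho,\sigma>0$, let $D$ be strict, and assume equality in \eqref{eq:lower}. Then $u,w$ are positive and $D(u\|w)=D(p\|q)$, so $(p,q)\succeq(u,w)$. The two pairs thus have the same $D_f$ for $f(r)=-\sqrt r$:
\[
h:=\sum_i\sqrt{p_iq_i}=\sum_j\sqrt{u_jw_j}=\Tr T\sigma=\Tr G\sigma^{1/2}.
\]
Write $G=\rho^{1/2}W$ with $W$ unitary. The Cauchy--Schwarz inequality for the matrices $\rho^{1/4}\sigma^{1/4}$ and $\rho^{1/4}W\sigma^{1/4}$ gives
\[
h^2=\big(\Tr\rho^{1/2}W\sigma^{1/2}\big)^2\le\Tr(\rho^{1/2}\sigma^{1/2})\,\Tr(W^*\rho^{1/2}W\sigma^{1/2}).
\]
By Proposition \ref{prop:fan}, both factors lie in $[0,h]$. Hence $\Tr\rho^{1/2}\sigma^{1/2}=h$, and the same proposition supplies the basis. The converse follows from unitary invariance.
\end{proof}

\begin{proposition}
A measurement with countably many outcomes satisfying \eqref{eq:povm} exists for any two density operators on a separable Hilbert space.
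\end{proposition}
\begin{proof}
Take finite-rank projections increasing to $I$. Let $\rho_k,\sigma_k$ be the normalized compressions, which converge to $\rho,\sigma$ in trace norm. Let $F_i^{(k)}$ be given by Theorem \ref{thm:lower} for $\rho_k,\sigma_k$, extended by zero to the whole space and to all $i$. Along a diagonal subsequence, each $F_i^{(k)}$ has a weak$^*$ limit $F_i\ge0$, and $\sum_iF_i\le I$. Moreover,
\[
\Tr F_i\rho=\lim_k\Tr F_i^{(k)}\rho_k=\lim_k\lambda_i(\rho_k)=\lambda_i(\rho),
\]
and the same holds for $\sigma$. The remainder $I-\sum_iF_i$ therefore has expectation zero in both states, and it can be added to $F_1$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} does not extend to three states. A measurement that sends both $(\frac23,\frac13)$ and $(\frac13,\frac23)$ to $(\frac23,\frac13)$ does the same to their midpoint $(\frac12,\frac12)$.
\end{remark}

\section{A normalized version of each divergence}
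Let $D$ be a divergence that vanishes on equal arguments, so that $D\ge0$. For states $\rho>0$ and $\sigma\ge\beta I$, define
\[
DN(\rho\|\sigma)=\frac{D(\rho\|\sigma)}{D(\lambda(\rho)\|U)},
\]
provided that the denominator is finite and nonzero. This extends the normalized KL divergence of \cite{bonnici}. By Theorem \ref{thm:floor}, $DN$ takes values in $[0,1]$ and attains $1$. For strict $D$ the denominator cannot vanish, because $\lambda(\rho)\ne U$, and the value $1$ is attained only at the states listed in that theorem. The denominator is a classical quantity, so it is shared by all the matrix extensions of a given measure.

\subsection{Compared measures}
Table \ref{tab} gives the denominators for the measures that were compared empirically in \cite{bonnici}, and for the R\'enyi divergences. Each entry is obtained by substituting $U$ in the definition. The generalized Jaccard distance is covered because it equals $2V/(1+V)$, an increasing function of the total variation distance $V$. For $P\ge\beta I$ decreasing, $V(P,U)=\mu-P_n$.

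\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
\hline
Measure & Maximum over $Q\in\mathbb{Q}_{M,n}$\\
\hline
Kullback--Leibler & $-H(P)-(1-P_n)\log\beta-P_n\log\mu$\\
Jensen--Shannon & $H(\frac{P+U}{2})-\frac12H(P)-\frac12H(U)$\\
Squared Hellinger & $1-\sqrt\beta\sum_{i<n}\sqrt{P_i}-\sqrt{\mu P_n}$\\
Generalized Jaccard & $2(\mu-P_n)/(1+\mu-P_n)$\\
R\'enyi of order $\alpha$ & $\frac1{\alpha-1}\log\big(\beta^{1-\alpha}\sum_{i<n}P_i^\alpha+\mu^{1-\alpha}P_n^\alpha\big)$\\
\hline
\end{tabular}
\caption{Exact maxima for a decreasing $P\in\mathbb{Q}_{M,n}$. Here $\beta=1/M$, $\mu=(M-n+1)/M$, and $H$ is the Shannon entropy.}
\label{tab}
\end{table}

\section{Relation with known spectral bounds}\label{sec:relation}
By Theorems \ref{thm:upper} and \ref{thm:lower}, the minimum and the maximum of any divergence over states with spectra $p$ and $q$ are $D(p\dn\|q\dn)$ and $D(p\dn\|q\up)$. This covers trace distance, fidelity and relative entropy \cite{markham,zhangfei}. It applies equally to the hypothesis-testing divergence and to recent families such as the geodesic $f$-divergences \cite{capel}. For the comparison with \cite{nnl}, let $D_f^{\mathrm{meas}}$ be the supremum of $D_f$ over measurements.

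\begin{proposition}\label{prop:convex}
For states $\rho,\sigma>0$ with spectra $p,q$, and for every convex $f$ on $(0,\infty)$,
\[
D_f(p\dn\|q\dn)\le D_f^{\mathrm{meas}}(\rho\|\sigma)\le\Tr\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2})\le D_f(p\dn\|q\up).
\]
For strictly convex $f$, the first (respectively, last) inequality is an equality exactly when $\rho$ and $\sigma$ have a common eigenbasis with equally (respectively, oppositely) ordered eigenvalues.
\end{proposition}
\begin{proof}
The first inequality and its equality case are Theorem \ref{thm:lower} for $D_f^{\mathrm{meas}}$. The other two inequalities follow from \eqref{eq:maxf} and \eqref{eq:chainup}. Equality in the last one means that $D_f(x\|y)=D_f(p\dn\|q\up)$, and the equality argument of Theorem \ref{thm:upper} applies from that point on.
\end{proof}

Theorems 3.1 and 3.2 of \cite{nnl} place the third quantity between the first and the last, for operator convex $f$. Proposition \ref{prop:convex} needs only convexity, and it proves the lower bound for the smallest monotone extension of $D_f$ instead of the largest. The gain is already visible for KL. The measured relative entropy is strictly smaller than the Umegaki relative entropy for all noncommuting $\rho,\sigma>0$ \cite{bft}, so the lower bound of \cite{zhangfei} is strengthened for every such pair.

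The relations \eqref{eq:main} are also not formal consequences of inequalities for operator convex $f$, because those do not determine the Blackwell order. The familiar comparison of an erasure channel with a symmetric channel shows this. Consider the pairs
\[
\big((\tfrac14,\tfrac34,0),(0,\tfrac34,\tfrac14)\big)\qquad\text{and}\qquad\big((\tfrac34,\tfrac14),(\tfrac14,\tfrac34)\big).
\]
Up to an affine term, an operator convex $f$ is a positive mixture of $(r-1)^2$ and of $(r-1)^2/(r+s)$ with $s\ge0$ \cite[Eq.~(4)]{nnl}. For $s>0$ the two pairs have divergences
\[
\frac{1+s}{4s}\ \ge\ \frac{4(1+s)}{(3+s)(1+3s)},
\]
and for the two remaining generators the first pair has infinite divergence. So the first pair is at least as large for every operator convex $f$. Yet no channel maps it to the second, since the total variation distances are $1/4$ and $1/2$.

\section{Convertibility of pairs of states}
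The trace-norm criterion of Alberti and Uhlmann \cite{au} decides the Blackwell order in dimension two, but it is not sufficient in dimension three \cite{cjw}. The two main theorems determine, in every dimension, when the spectra alone force or forbid a conversion.

\begin{proposition}
Let $p,q$ be distributions on $n$ cells and let $p',q'$ be distributions on $m$ cells.

(i) Every pair of states with spectra $p,q$ can be mapped by a channel to every pair with spectra $p',q'$ if and only if $E_\gamma(p\dn,q\dn)\ge E_\gamma((p')\dn,(q')\up)$ for all $\gamma>0$.

(ii) Some pair with spectra $p,q$ can be mapped to some pair with spectra $p',q'$ if and only if $E_\gamma(p\dn,q\up)\ge E_\gamma((p')\dn,(q')\dn)$ for all $\gamma>0$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:blackwell}, each condition is a Blackwell relation between diagonal pairs. These pairs have the prescribed spectra, which gives necessity in (i) and sufficiency in (ii). The other two implications follow from \eqref{eq:main}, through the chains
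\begin{gather*}
(\rho,\sigma)\succeq(p\dn,q\dn)\succeq((p')\dn,(q')\up)\succeq(\rho',\sigma'),\\
(p\dn,q\up)\succeq(\rho,\sigma)\succeq(\rho',\sigma')\succeq((p')\dn,(q')\dn),
\end{gather*}
respectively.
\end{proof}

\section{Conclusion}
Among the pairs of states with given spectra, the Blackwell order has a greatest and a least element, and both are pairs of distributions. The extreme values of every divergence on unitary orbits follow from this fact. So do the extremizers, when the divergence is strict and the states are positive definite.

In particular, the maximizing distribution found in \cite{bonnici} depends neither on the logarithm, nor on a common quantum, nor on commutativity. Data processing and a lower bound on the second argument suffice, so the same distribution normalizes all of these measures.

\begin{thebibliography}{99}
\small
\bibitem{au} P. M. Alberti and A. Uhlmann, A problem relating to positive linear maps on matrix algebras, \emph{Rep. Math. Phys.} 18 (1980), 163--176.
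\bibitem{ae} K. M. R. Audenaert and J. Eisert, Continuity bounds on the quantum relative entropy, \emph{J. Math. Phys.} 46 (2005), 102104.
\bibitem{bft} M. Berta, O. Fawzi and M. Tomamichel, On variational expressions for quantum relative entropies, \emph{Lett. Math. Phys.} 107 (2017), 2239--2265.
\bibitem{bhatiacongedo} R. Bhatia and M. Congedo, Procrustes problems in Riemannian manifolds of positive definite matrices, \emph{Linear Algebra Appl.} 563 (2019), 440--445.
\bibitem{binette} O. Binette, A note on reverse Pinsker inequalities, arXiv:1805.05135.
\bibitem{blackwell} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953), 265--272.
\bibitem{bonnici} V. Bonnici, Kullback-Leibler divergence between quantum distributions, and its upper-bound, arXiv:2008.05932.
\bibitem{capel} \'A. Capel and P. Costa Rico, Geodesic quantum $f$-divergences, arXiv:2608.15833.
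\bibitem{cjw} A. Chefles, R. Jozsa and A. Winter, On the existence of physical transformations between sets of quantum states, arXiv:quant-ph/0307227.
\bibitem{dekeijzer} R. de Keijzer, M. Ruibal Ortigueira, O. Tse, L. Visser and S. Kokkelmans, Strengthening the quantum data processing inequality for maximal $f$-divergences via unraveling, arXiv:2511.22976.
\bibitem{fuchscaves} C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, \emph{Open Syst. Inf. Dyn.} 3 (1995), 345--356.
\bibitem{gourtomamichel} G. Gour and M. Tomamichel, Optimal extensions of resource measures and their applications, \emph{Phys. Rev. A} 102 (2020), 062401.
\bibitem{limathias} C.-K. Li and R. Mathias, The Lidskii--Mirsky--Wielandt theorem: additive and multiplicative versions, \emph{Numer. Math.} 81 (1999), 377--413.
\bibitem{markham} D. Markham, J. A. Miszczak, Z. Pucha{\l}a and K. \.Zyczkowski, Quantum state discrimination: a geometric approach, \emph{Phys. Rev. A} 77 (2008), 042111.
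\bibitem{matsumoto} K. Matsumoto, A new quantum version of $f$-divergence, arXiv:1311.4722.
\bibitem{nnl} H. M. Nguyen, H. A. Nguyen and C. T. Le, Optimization of maximal quantum $f$-divergences between unitary orbits, arXiv:2601.08268, version of December 2026.
\bibitem{nielsen} M. A. Nielsen, Probability distributions consistent with a mixed state, \emph{Phys. Rev. A} 62 (2000), 052308.
\bibitem{renes} J. M. Renes, Relative submajorization and its use in quantum resource theories, \emph{J. Math. Phys.} 57 (2016), 122202.
\bibitem{sason} I. Sason, On data-processing and majorization inequalities for $f$-divergences with applications, arXiv:1911.02436.
\bibitem{sasonverdu} I. Sason and S. Verd\'u, $f$-divergence inequalities, \emph{IEEE Trans. Inf. Theory} 62 (2016), 5973--6006.
\bibitem{zhangfei} L. Zhang and S.-M. Fei, Quantum fidelity and relative entropy between unitary orbits, arXiv:1305.1472.
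\end{thebibliography}

\end{document}
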